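# Structured Sparse Recovery using Subspace Coherence: The Optimal Sparsity for Any Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

When each class spans a low-dimensional subspace, a test example can be classified by finding a representation that uses few blocks of the training dictionary. Elhamifar and Vidal showed that two families of convex programs recover such representations when the number of active blocks is of order $1/\mu$, where $\mu$ is the mutual subspace coherence. Average-case analyses allow more active blocks, but their guarantees weaken as the number of classes grows. In this paper, we remove that dependence. For subspaces of dimension at most $d$ and block norms of bounded distortion, both families recover every signal on all but an exponentially small fraction of the supports, up to order $1/(\mu^2\log(2d/\mu))$ active blocks. The only requirement on the number of classes is that a small constant fraction of them, at most, is active. We also construct dictionaries showing that the larger of these two sparsity levels is optimal, jointly in $\mu$ and $d$.

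## 1. Introduction

Many recognition problems involve a large number of classes, each of which is well described by a subspace. The training data then form a dictionary $B=[B[1]\ \cdots\ B[n]]$ whose blocks $B[i]\in\mathbb R^{D\times m_i}$ may have linearly dependent columns. To represent a test example $y$ with few blocks, Elhamifar and Vidal [11] use, for $q\ge1$, the convex programs

$$P_{\ell_q/\ell_1}:\ \min\sum_i\|c[i]\|_q\ \text{ s.t. } y=Bc,\qquad P'_{\ell_q/\ell_1}:\ \min\sum_i\|B[i]c[i]\|_q\ \text{ s.t. } y=Bc.$$

Their Theorems 1 and 2 guarantee recovery of $k$ blocks when $k\mu$ is below a constant determined by the individual blocks. These conditions involve neither $n$ nor the spectral norm of $B$.

**Challenges.** Subsequent work leaves three questions about guarantees of this kind.

**C1–** The order $1/\mu$ cannot be exceeded on all supports. It can be exceeded on most supports, if the coefficients are random and the spectral norm is controlled [3, 4, 6, 20]. *Does coherence alone suffice, for all signals on a typical support?*

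**C2–** These average-case bounds lose a factor of at least $\log n$. There can be exponentially many subspaces of coherence $\mu$ in $\mathbb R^D$, and once $\log n>1/\mu$, a bound of order $1/(\mu^2\log n)$ is weaker than the worst-case bound. *Is there an average-case guarantee that, like the original one, does not deteriorate with $n$?*

**C3–** The worst-case bound for Euclidean block norms ignores the dimension $d$ of the subspaces. *How does the typical sparsity level depend on $d$?*

**Paper contributions.** We answer these questions by showing that the sparsity guaranteed by coherence on most supports has order

$$k^*(\mu,d)=\max\Big\{\frac1\mu,\ \frac1{\mu^2\log(2d/\mu)}\Big\}.\tag{1}$$

The guarantee covers both programs, every $q\ge1$, and redundant blocks, with a factor that depends on the distortion of the block norms. The main new tool is Proposition 1. It shows that, under suitable distributions spread over $n^{\Omega(1)}$ incoherent vectors, centered inner products are sub-Gaussian at the scale $\mu\sqrt{\log(1/\mu)/\log n}$. This gain cancels the $\log n$ cost of naming a block.

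**Paper organization.** Section 2 reviews earlier guarantees. Section 3 reduces both programs to one null space quantity. Section 4 states the results, and Section 5 proves them. Section 6 concludes.

## 2. Recovery via Subspace Coherence

In this section, we recall the setting and the known conditions. Let $S_i\ne\{0\}$ be the span of $B[i]$ and let $\Pi_i$ be the orthogonal projection onto it. Unmarked norms are Euclidean for vectors and operator norms for linear maps.

**Definition 1.** *The mutual subspace coherence $\mu_S$ is the largest value of $\langle x,z\rangle$ over unit vectors $x\in S_i$, $z\in S_j$ with $i\ne j$.*

Throughout, $\dim S_i\le d$ and $\mu_S\le\mu$, where $0<\mu<1$.

Three constants in [11] describe the individual blocks.

- Each block has a submatrix $\bar B[i]$ whose columns form a basis of $S_i$ and for which $\|\bar B[i]c\|^2/\|c\|_q^2\in[1-\epsilon_q,1+\epsilon_q]$.
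- Each block satisfies $\|B[i]c\|^2\le\sigma_q\|c\|_q^2$. We use the Euclidean norm on the left, as in the journal version [12].
- Each nonzero $s\in S_i$ satisfies $\|s\|^2/\|s\|_q^2\in[1-\epsilon_q',1+\epsilon_q']$.

The conditions of [11] for $P_{\ell_q/\ell_1}$ and $P'_{\ell_q/\ell_1}$ are, respectively,

$$\Big(k\sqrt{\tfrac{\sigma_q}{1+\epsilon_q}}+k-1\Big)\mu_S<\frac{1-\epsilon_q}{1+\epsilon_q},\qquad (2k-1)\mu_S<\frac{1-\epsilon'_q}{1+\epsilon'_q}.\tag{2}$$

The second extends a result of Ganesh, Zhou and Ma [13]. Both are refined through cumulative coherence in [12].

For one-dimensional blocks, Tropp [20] proves recovery with a random support and random signs when $k\mu^2\log n$ and $k\|B\|^2/n$ are small; see also [4, 6]. The closest result for blocks is due to Bajwa, Duarte and Calderbank [3]. For nearly orthonormal blocks with $N$ columns in total and coherence $O(1/\log N)$, they reach

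$$k\asymp\min\Big\{\frac1{\bar\mu^2\log N},\ \frac n{\|B\|^2\log N}\Big\},$$

where $\bar\mu$ is a quadratic-mean coherence. They assume that the active blocks have independent random directions.

More recently, Chen et al. obtained linear sparsity for all signals on a random support of a randomly subsampled bounded unitary matrix [7]. They also found the exact threshold for random signs, when $n$ is proportional to $D$, under a condition on the row space [8]. Such results use more than $\mu$ and can be stronger for particular dictionaries. Our question is what $\mu$ guarantees for every dictionary.

## 3. Recovery via Null Relations

In this section, we put the two programs in a common form. A *block vector* is a tuple $w=(w_i)$ with $w_i\in S_i$. We write

$$\Sigma w=\sum_iw_i,\qquad |w|=\sum_i\|w_i\|,\qquad f_w(i)=\Big\|\Pi_i\sum_{j\ne i}w_j\Big\|\le\mu|w|.$$

In the variables $s_i=B[i]c[i]$, both programs become

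$$\min\sum_iN_i(s_i)\quad\text{s.t.}\quad\Sigma s=y.\tag{3}$$

Here $N_i$ is a norm on $S_i$. It is $\min\{\|c\|_q:B[i]c=s\}$ for $P_{\ell_q/\ell_1}$, and $\|s\|_q$ for $P'_{\ell_q/\ell_1}$.

**Definition 2.** *The distortion $\kappa$ is the ratio of the largest to the smallest value of $N_i(s)$, over all $i$ and all unit vectors $s\in S_i$. A support $T$ is recoverable if every block vector $s$ supported in $T$ is the unique solution of (3) with $y=\Sigma s$.*

When $\epsilon_q,\epsilon'_q<1$, the two programs have, respectively,

$$\kappa\le\sqrt{\sigma_q/(1-\epsilon_q)},\qquad\kappa\le\sqrt{(1+\epsilon'_q)/(1-\epsilon'_q)}.\tag{4}$$

In particular, $\kappa=1$ for $P'_{\ell_2/\ell_1}$, however redundant the blocks are.

**Definition 3.** *A relation is a block vector $h$ with $\Sigma h=0$. Let $\omega(T)$ be the maximum of $\sum_{i\in T}\|h_i\|$ over relations with $|h|\le1$.*

The next lemma is the standard null space argument.

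**Lemma 1.** *Every relation satisfies $\|h_i\|=f_h(i)\le\frac\mu{1+\mu}|h|$. If $\omega(T)<1/(1+\kappa)$, then $T$ is recoverable. If $\omega(T)>1/2$, then $T$ is not recoverable by $P'_{\ell_2/\ell_1}$.*

*Proof.* We have $h_i=-\Pi_i\sum_{j\ne i}h_j$, so $\|h_i\|=f_h(i)\le\mu(|h|-\|h_i\|)$.

Adding a nonzero relation to a vector supported in $T$ raises the objective by at least $\sum_{i\notin T}N_i(h_i)-\sum_{i\in T}N_i(h_i)$. This is positive when $\kappa\,\omega(T)<1-\omega(T)$.

Finally, if more than half the mass of $h$ lies on $T$, then $-h_{T^c}$ is a cheaper representation of $\Sigma h_T$ than $h_T$. ∎

## 4. Theoretical Results

In this section, we state the recovery guarantee and its converse.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold for every dictionary, every $q\ge1$, and each of the two programs.*

*(a) If $(k\kappa+k-1)\mu<1$, then every support of size $k$ is recoverable.*

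*(b) If $k\le cn/\kappa$ and*

$$\kappa^5\,k\mu^2\log(2d/\mu)\le c,\tag{5}$$

*then all but a fraction $2\exp(-c/(\kappa\mu))$ of the supports of size $k$ are recoverable.*

**Theorem 2.** *For every integer $M\ge2$ there are $C_M,\mu_M>0$ with the following property. For all $\mu\le\mu_M$ and $d\ge1$, there exist $k\le C_Mk^*(\mu,d)$ and $n\ge Mk$ subspaces, of dimension at most $d$ and coherence at most $\mu$, for which at least $99\%$ of the supports of size $k$ are not recoverable by $P'_{\ell_2/\ell_1}$.*

Part (a) of Theorem 1 is elementary, since Lemma 1 gives $\omega(T)\le k\mu/(1+\mu)$. By (4), each condition in (2) implies its hypothesis with $\mu=\mu_S$. Thus Theorem 1 contains the two theorems of [11].

Part (b) is the main result. For bounded $\kappa$, Theorem 2 shows that the order (1) is optimal. The $1+1/\mu$ vertices of a regular simplex show that a bound on $k/n$ is needed. Adding orthogonal lines to this example shows that exceptional supports must be allowed.

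**Equivalence with the non-convex programs.** If the representation of $y$ with the fewest blocks is unique, as is assumed in [12], and its support is recoverable, then the convex program returns it.

When all subspaces have the same dimension, this uniqueness holds for almost every signal on the supports that our proof provides, which satisfy $\omega(T)<1/2$. Indeed, the sum $V_T=\sum_{i\in T}S_i$ is then direct. Failure on a set of positive measure would force $V_T=V_{T'}$ for some $T'\ne T$ of size $k$. For $j\in T'\setminus T$, this gives a nonzero relation supported in $T\cup\{j\}$. By Lemma 1, more than half its mass lies on $T$, a contradiction.

## 5. Proofs

In this section, we first compress a block vector into a short description (Section 5.1). This lets us compare a random support with a held-out set of blocks (Section 5.2), which suffices when $n$ is polynomial in $d/\mu$. Section 5.3 proves the inequality needed for larger $n$, and Section 5.4 completes the proof of Theorem 1. Section 5.5 proves Theorem 2.

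The letter $C$ denotes absolute constants that may change from line to line. Put

$$\Lambda=\log(2d/\mu),\qquad\delta_r=\mu\sqrt{r\Lambda}.$$

In Sections 5.1–5.4, condition (5) lets us assume that $\delta_k$ and $\mu$ are below any fixed absolute constant. In particular, $\mu\le e^{-10}$ and $k\le\mu^{-2}$.

We use Pinelis's inequality [15]: a Hilbert space martingale starting at zero, with $m$ increments of norm at most $\beta$, satisfies $\mathbb P(\|X_m\|\ge u)\le2e^{-u^2/(2m\beta^2)}$.

### 5.1. Sketching a Block Vector

We begin with Maurey's empirical method [16]. Given a list $j_1,\dots,j_m$, let $H$ be the external direct sum of $S_{j_1},\dots,S_{j_m}$, with an orthonormal basis fixed for each list. Define maps on $H$ by

$$A_0b=m^{-1/2}\sum_lb_l,\qquad A_ib=m^{-1/2}\,\Pi_i\sum_{l:\,j_l\ne i}b_l\quad(1\le i\le n).$$

Then $\|A_0\|\le1$ and $\|A_i\|\le\mu$. If $i$ is not in the list, then $A_i=\Pi_iA_0$.

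To *sample* a block vector $w$ with $|w|=1$, draw the $j_l$ independently with probabilities $\|w_j\|$, and set $b_l=m^{-1/2}w_{j_l}/\|w_{j_l}\|$. Then $\|b\|=1$, and $A_0b$ is an average of $m$ independent unit vectors with mean $\Sigma w$. Pinelis's inequality gives

$$\mathbb P\big(\big|\|A_ib\|-f_w(i)\big|>u\big)\le2e^{-mu^2/(8\mu^2)}.\tag{6}$$

Discretizing $b$ would cost a factor $d$. We instead use matrix multiplicative weights [21], in the way they are used to learn quantum states [1].

**Lemma 2.** *Let $(A_a)$ be finitely many linear maps on $H$ with $\|A_a\|\le\beta_a$. Let $u_a>0$, let $\|b\|=1$, and put $G_a=A_a^\top A_a/\beta_a^2$. There are integers $\eta_a$ with*

$$\sum_a|\eta_a|u_a^2/\beta_a^2\le2\log(md)$$

*such that, for $X=\sum_a\eta_aG_a$, $\varrho=e^X/\operatorname{tr}e^X$ and $F_a=\|A_a\varrho^{1/2}\|_{\rm F}$,*

$$F_a\le2\|A_ab\|+u_a,\qquad\|A_ab\|\le2F_a+u_a\qquad\text{for all }a.$$

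*Proof.* The potential $\Psi(X)=\log\operatorname{tr}e^X-\langle b,Xb\rangle$ is nonnegative, and $\Psi(0)\le\log(md)$. The Golden–Thompson inequality and $e^{\pm G_a}\preceq I+(e^{\pm1}-1)G_a$ give

$$\Psi(X\pm G_a)-\Psi(X)\le\big((e^{\pm1}-1)F_a^2\mp\|A_ab\|^2\big)/\beta_a^2.$$

Start at $X=0$. Add $G_a$ whenever $\|A_ab\|^2>2F_a^2+u_a^2$, and subtract it whenever $F_a^2>2\|A_ab\|^2+u_a^2$. Each step lowers $\Psi$ by at least $u_a^2/(2\beta_a^2)$. The process therefore stops, with the stated bounds. ∎

### 5.2. Comparison with Held-Out Blocks

**Lemma 3.** *Let $\mathcal U\subseteq\mathcal V$ be sets of indices with $|\mathcal U|=Mk$, where $M\ge e^{19}$ is an integer. Put $\lambda=\log(|\mathcal V|d/\mu)$. Split $\mathcal U$ uniformly at random into a set $T$ of size $k$ and its complement $\Gamma$. With probability at least $1-\mu^3$, every $w$ supported in $\mathcal V$ and every nonempty $J\subseteq T$ satisfy*

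$$\sum_{i\in J}f_w(i)\le4|J|\max_{j\in\Gamma}\|\Pi_j\Sigma w\|+C|w|\Big(\frac1M+\mu\sqrt{|J|\lambda\log\frac{Mk}{|J|}}\Big).\tag{7}$$

*Proof.* We may assume $|w|=1$. Let $\theta$ be the maximum in (7), let $w^*_l$ be the $l$-th largest block norm of $w$, and put $Q=\lfloor e^{-19}M\rfloor$. For $r\le k$, put $\gamma=\log(Mk/r)$ and $u_r=8\mu\sqrt{\lambda\gamma/r}$. We show that the $r$-th largest value of $f_w$ on $T$ is at most

$$4\theta+4w^*_{Qr}+8u_r.\tag{8}$$

Since $\sum_rw^*_{Qr}\le1/Q$, summing over $r\le|J|$ then gives (7). For $r<10\lambda$, the bound (8) follows from $f_w\le\mu$.

Let $r\ge10\lambda$ and $m=\lceil r/\lambda\rceil$. Call $i$ *accurate* for a sample if $|\|A_ib\|-f_w(i)|\le u_r$. By (6), the expected number of inaccurate indices in $\mathcal U$ is at most $2Mke^{-8\gamma}\le r/10$. Fix a sample with at most this many. Apply Lemma 2 to $(A_i)_{i\in\mathcal U}$ with $\beta_i=\mu$ and tolerance $u_r$. This gives $\sum_i|\eta_i|\le r/\gamma$.

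The number of such integer vectors is at most

$$e^{r}\Big(\sum_{z\in\mathbb Z}e^{-\gamma|z|}\Big)^{Mk}\le e^r(1+4e^{-\gamma})^{Mk}\le e^{5r}.$$

There are at most $|\mathcal V|^m\le e^{2r}$ lists. Hence $(F_i)_{i\in\mathcal U}$ belongs to a family of at most $e^{7r}$ vectors that depends on neither $w$ nor $T$.

For each vector in this family, let $L$ index its $2Qr$ largest entries, with ties broken in a fixed way. Then

$$\mathbb P(|L\cap T|\ge r/2)\le(4eQ/M)^{r/2}\le e^{-8r}.$$

Outside an event of probability $\sum_{r\ge10\lambda}e^{-r}\le\mu^3$, all these sets satisfy $|L\cap T|<r/2$.

In that case, one of the $r$ largest values of $f_w$ on $T$ occurs at an accurate index $i\notin L$. Also, $L\cap\Gamma$ contains at least $Qr$ accurate indices, and one of them, $j$, has $\|w_j\|\le w^*_{Qr}$. Therefore

$$f_w(i)\le2F_i+2u_r\le2F_j+2u_r\le4f_w(j)+8u_r.$$

Since $f_w(j)\le\theta+\|w_j\|$, this proves (8). ∎

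### 5.3. Inner Products under Stable Laws

Let $\Omega$ consist of $0$ and finitely many unit vectors whose pairwise inner products are at most $\mu$ in absolute value. Write

$$\langle x,y\rangle=K(x,y)+R(x,y),\qquad R(x,y)=\mathbf 1[x=y\ne0],$$

so that $|K|\le\mu$. We extend $K$ and $R$ bilinearly to signed measures, identifying a point with its Dirac mass.

For a probability law $\nu$ on $\Omega$, let $\bar\nu$ be its mean and let $p(\nu)=\max_{x\ne0}\nu(x)$. We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. In this subsection, $\|\cdot\|_t$ denotes the $L^t$ norm of a random variable.

**Definition 4.** *A law $\pi$ is $\ell$-stable if $K(\rho-\pi,\rho-\pi)\le\frac\mu\ell\mathrm{KL}(\rho\|\pi)$ for every law $\rho$.*

**Lemma 4.** *Let $\pi$ be any law, let $\phi\le4\mu$ be a real function on its support, and put*

$$\Phi(\rho)=\mathbb E_\rho\phi+K(\rho-\pi,\rho-\pi)-\tfrac\mu\ell\mathrm{KL}(\rho\|\pi).$$

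*If $\max\Phi\ge0$, then any maximizer $\sigma$ is $\ell$-stable and satisfies $\sigma\le e^{10\ell}\pi$.*

*Proof.* Entropy has infinite slope at zero, so $\sigma$ has the same support as $\pi$. On this support,

$$\phi(x)+2K(x,\sigma-\pi)-\tfrac\mu\ell\log\frac{\sigma(x)}{\pi(x)}$$

equals a constant $\gamma$. Expanding about $\sigma$ therefore gives

$$0\ge\Phi(\rho)-\Phi(\sigma)=K(\rho-\sigma,\rho-\sigma)-\tfrac\mu\ell\mathrm{KL}(\rho\|\sigma).$$

Averaging under $\sigma$ gives $\gamma=\Phi(\sigma)+K(\sigma,\sigma)-K(\pi,\pi)\ge-2\mu$. Hence $\frac\mu\ell\log(\sigma/\pi)\le10\mu$. ∎

The next proof uses tensor powers, as do the bounds of Welch [22] and Alon [2]. It also uses successive conditioning, as in correlation rounding [14, 17].

**Proposition 1.** *There is an absolute constant $C_*$ with the following property. Let $\ell\ge2$ be a power of two, let $\pi$ be $\ell$-stable, and suppose $p(\pi),p(\nu)\le\mu^{2\ell}$. Then every law $P$ of a pair $(x,y)$ satisfies*

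$$|\mathbb E_PK(x-\pi,y)|\le C_*\mu\sqrt{\mathrm{KL}(P\|\pi\otimes\nu)/\ell}.\tag{9}$$

*Proof.* For $\ell\le16$, this is Pinsker's inequality, provided $C_*\ge12$. Let $\ell\ge32$ and assume the statement for $\ell'=\ell/16$. We prove (9) with constant $C\sqrt{C_*}$, where $C$ does not depend on $C_*$. Taking $C_*=\max\{12,C^2\}$ then closes the induction.

**Step 1: a bilinear form of stability.** For a law $\rho$, let $E_\rho=\{x:\rho(x)>e^\ell\pi(x)\}$. The terms of $\mathrm{KL}(\rho\|\pi)=\sum(\rho\log(\rho/\pi)-\rho+\pi)$ are nonnegative, so

$$\rho(E_\rho)\le2\,\mathrm{KL}(\rho\|\pi)/\ell.\tag{10}$$

Put $\xi=\rho\mathbf 1_{E_\rho^c}-\pi$. Then $|\xi|\le e^\ell\pi$ and $\sum|\xi|\le2$, which gives

$$K(\xi,\xi)\ge-R(\xi,\xi)\ge-2e^\ell p(\pi)\ge-\mu/\ell.$$

Replacing $\xi$ by $\rho-\pi$ changes $K(\xi,\xi)$ by at most $4\mu\rho(E_\rho)$. Together with stability, this gives

$$|K(\rho-\pi,\rho-\pi)|\le\tfrac\mu\ell\big(8\,\mathrm{KL}(\rho\|\pi)+1\big).\tag{11}$$

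Apply (11) to $\rho$, $\rho'$ and their average. Polarization and convexity of relative entropy yield

$$|K(\rho-\pi,\rho'-\pi)|\le\tfrac\mu\ell\big(12\,\mathrm{KL}(\rho\|\pi)+12\,\mathrm{KL}(\rho'\|\pi)+3\big).\tag{12}$$

**Step 2: one pair.** We claim that every law $P\ll\pi\otimes\pi$, with mutual information $I$, satisfies

$$|\mathbb E_PK(x-\pi,y-\pi)|\le4C_*\mu\sqrt{I/\ell}+\tfrac\mu\ell\big(24\,\mathrm{KL}(P\|\pi\otimes\pi)+4\big).\tag{13}$$

Let $P_1,P_2$ be the marginals, and let $P_x$ be the law of $y$ given $x$. Set $P_x=P_2$ if $P_1(x)=0$, and put $E=E_{P_2}$. Fix a sign and $a>0$, and define

$$\phi(x)=\pm K(x-\pi,P_x-\pi)-a\,\mathrm{KL}(P_x\|P_2)-\tfrac{12\mu}\ell\mathrm{KL}(P_x\|\pi)-2\mu P_x(E).$$

Let $\Phi$ be as in Lemma 4, with parameter $\ell'$. We first show that

$$\max\Phi\le\frac{4C_*^2\mu^2}{a\ell}+\frac{3\mu}\ell.\tag{14}$$

We may assume $\max\Phi\ge0$. A maximizer $\sigma$ is then $\ell'$-stable, and $p(\sigma)\le e^\ell\mu^{2\ell}\le\mu^{2\ell'}$.

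Draw $x\sim\sigma$ and $y\sim P_x$. Let $\rho$ be the law of $y$, and put $\Delta=\mathbb E_\sigma\mathrm{KL}(P_x\|P_2)$. The map $y\mapsto y\mathbf 1[y\notin E]$ sends $P_2$ to a law with $p\le e^\ell\mu^{2\ell}\le\mu^{2\ell'}$. The induction hypothesis and data processing therefore give

$$|\mathbb EK(x-\sigma,y)|\le4C_*\mu\sqrt{\Delta/\ell}+2\mu\rho(E)\le a\Delta+\frac{4C_*^2\mu^2}{a\ell}+2\mu\rho(E).$$

Moreover,

$$\mathbb EK(x-\pi,y-\pi)=\mathbb EK(x-\sigma,y)+K(\sigma-\pi,\rho-\pi).$$

Bound the last term by (12), and use $\mathrm{KL}(\rho\|\pi)\le\mathbb E_\sigma\mathrm{KL}(P_x\|\pi)$. With the stability of $\pi$, we obtain

$$\Phi(\sigma)\le\frac{4C_*^2\mu^2}{a\ell}+\frac{3\mu}\ell+(12+1-16)\frac\mu\ell\mathrm{KL}(\sigma\|\pi).$$

This proves (14).

On the other hand, $\mathrm{KL}(P\|\pi\otimes\pi)=I+\mathrm{KL}(P_1\|\pi)+\mathrm{KL}(P_2\|\pi)$. Thus (10) and (11) give

$$\Phi(P_1)\ge\pm\mathbb E_PK(x-\pi,y-\pi)-aI-\tfrac\mu\ell\big(24\,\mathrm{KL}(P\|\pi\otimes\pi)+1\big).$$

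Comparing with (14) and optimizing over $a$ proves (13).

**Step 3: many pairs.** Let $1\le N\le\ell/2$ and

$$Z=\sum_{a,b\le N}K(x_a-\pi,x'_b-\pi).$$

Consider any law $Q\ll\pi^{\otimes2N}$ of the variables $x=(x_a)$ and $x'=(x_b')$. By the chain rule, its relative entropy is $\mathcal D=\mathcal D_1+\mathcal D_2$, where $\mathcal D_1$ comes from $x$ and $\mathcal D_2$ from $x'$ given $x$. Superadditivity gives $\sum_b\mathbb E\,\mathrm{KL}(Q_{x'_b|x}\|\pi)\le\mathcal D_2$. The chain rule and convexity then give

$$\sum_{a,b}I(x_a;x_b'\mid x_{<a})\le\mathcal D_2,\qquad\sum_{a,b}\mathbb E\,\mathrm{KL}(Q_{x_a,x'_b|x_{<a}}\|\pi\otimes\pi)\le N\mathcal D.$$

Apply (13) conditionally on $x_{<a}$, sum, and use Cauchy–Schwarz:

$$|\mathbb E_QZ|\le\mu N\big(4C_*\sqrt{\mathcal D/\ell}+24\mathcal D/\ell+2\big)\le\zeta(1+\mathcal D/\ell),\qquad\zeta=4C_*\mu N.$$

From now on, let all the $x_a,x'_b$ be independent with law $\pi$. The Gibbs variational principle gives $\mathbb Ee^{\pm\ell Z/\zeta}\le e^\ell$. Since $u\le e^{u-1}$, it follows that $\|Z\|_\ell\le2\zeta$.

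**Step 4: taking a square root.** Put $X=\sum_a(x_a-\bar\pi)$, $X'=\sum_b(x'_b-\bar\pi)$ and $p=\mu^{2\ell}$. Then

$$|\langle X,X'\rangle-Z|\le\sum_{a,b}R(x_a,x_b')+3N^2p.$$

Given $x_a$, the sum over $b$ is binomial with success probability at most $p$. Using $j\le2^{j-1}$, its $\ell$-th moment is at most $\sum_{j\ge1}j^\ell(Np)^j\le2Np\le(2\mu^2)^\ell$. Hence $\|\langle X,X'\rangle\|_\ell\le9C_*\mu N$.

Let $y,y'\sim\nu$ be independent of each other and of the rest. Then $\|\langle y,y'\rangle\|_\ell\le2\mu$. Cauchy–Schwarz in the tensor power gives

$$\mathbb E\langle X,y\rangle^\ell=\langle\mathbb EX^{\otimes\ell},\mathbb Ey^{\otimes\ell}\rangle\le\big(\mathbb E\langle X,X'\rangle^\ell\,\mathbb E\langle y,y'\rangle^\ell\big)^{1/2}.$$

Thus $\|\langle X,y\rangle\|_\ell\le\mu\sqrt{18C_*N}$.

Now let $t\in\{2,4,8,\dots,\ell\}$, $N=\ell/t$ and $Y_a=\langle x_a-\bar\pi,y\rangle$. Given $y$, the $Y_a$ are independent and centered. Symmetrize them, keep only the term of the expansion in which every exponent is $t$, and apply Jensen's inequality over $y$:

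$$2^\ell\,\mathbb E\langle X,y\rangle^\ell\ge\frac{\ell!}{(t!)^N}(\mathbb EY_1^t)^N\ge(N/e)^\ell\|Y_1\|_t^\ell.$$

Also, $\|R(x_1-\pi,y)\|_t\le2\mu^{2N}\le2\mu/\sqrt N$. Therefore

$$\|K(x_1-\pi,y)\|_t\le C\mu\sqrt{C_*t/\ell}.$$

After enlarging $C$, this holds for all $t\ge1$, by monotonicity for $t\le\ell$ and by $|K|\le\mu$ for $t>\ell$.

The variable $K(x_1-\pi,y)$ is centered, so its logarithmic moment generating function at $\theta$ is at most $CC_*\mu^2\theta^2/\ell$. The Gibbs variational principle gives (9) with constant $C\sqrt{C_*}$. ∎

We deduce that exchangeable vectors with little mutual information cannot be very negatively correlated.

**Lemma 5.** *Let $x_1,\dots,x_s$ be exchangeable, pairwise distinct random elements of $\Omega$, where $2\le s\le\mu^{-2}$. Suppose their marginal law $\nu$ has $p(\nu)\le\mu^{6\ell}$, where $\ell\ge2$ is a power of two. Then*

$$\|\bar\nu\|^2\le\mathbb E\langle x_1,x_2\rangle+C\mu\Big(\sqrt{I(x_1;x_2)/\ell}+1/s\Big).$$

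*Proof.* We decompose $\nu$ greedily. While the remaining measure has mass above $\mu^3$, apply Lemma 4 with $\phi=0$ to its normalization. Subtract the largest possible multiple of the resulting law. Each step removes a support point, so we obtain

$$\nu=\alpha_0\pi_0+\sum_{u\ge1}\alpha_u\pi_u,\qquad\alpha_0\le\mu^3.$$

For $u\ge1$, the law $\pi_u$ is $\ell$-stable and $p(\pi_u)\le e^{10\ell}\mu^{6\ell-3}\le\mu^{2\ell}$.

Independently for each $a$, draw a label $U_a$ from its posterior given $x_a$ in this mixture. Then draw a fresh $\tilde x_a\sim\pi_{U_a}$. Each $\tilde x_a$ has law $\nu$.

Write $I=I(x_1;x_2)$. The relative entropy of the law of $(x_1,x_2)$ given $U_1$, with respect to $\pi_{U_1}\otimes\nu$, has mean $I$. Proposition 1, applied conditionally on $U_1$, gives

$$|\mathbb EK(x_1,x_2)-\mathbb EK(\tilde x_1,x_2)|\le C_*\mu\sqrt{I/\ell}+2\mu^4.$$

Since $I(\tilde x_1;x_2)\le I$, the same bound applies when we next replace $x_2$ by $\tilde x_2$.

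Let $v_a$ be the mean of $\pi_{U_a}$. Since $\mathbb Ep(\pi_{U_1})\le2\mu^3$, we have

$$\mathbb EK(\tilde x_1,\tilde x_2)\ge\mathbb E\langle v_1,v_2\rangle-2\mu^3,\qquad\mathbb E\|v_1\|^2\le2\mu.$$

Finally, exchangeability and $\mathbb E\|s^{-1}\sum_av_a\|^2\ge\|\bar\nu\|^2$ give $\mathbb E\langle v_1,v_2\rangle\ge\|\bar\nu\|^2-2\mu/(s-1)$. The lemma follows because $K(x_1,x_2)=\langle x_1,x_2\rangle$ and $\mu^3\le\mu/s$. ∎

### 5.4. Mass on a Random Support

**Proposition 2.** *A uniformly random support $T$ of size $k$ satisfies $\mathbb E\,\omega(T)\le C(k/n+\delta_k^{2/5})$.*

*Proof.* First suppose $\log n\le1000\Lambda$. Put $M=\lfloor\min\{n/k,1/\delta_k\}\rfloor$. If $M<e^{19}$, the claim follows from $\omega\le1$. Otherwise, apply Lemma 3 with $\mathcal V=\{1,\dots,n\}$ and a uniformly random $\mathcal U$. Taking $w$ to be a relation and $J=T$ gives

$$\mathbb E\,\omega(T)\le C\big(1/M+\delta_k\sqrt{\log M}\big)+\mu^3,$$

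which suffices.

Now suppose $\log n>1000\Lambda$. Put $\tau_r=C_1\delta_r^{2/5}/r$, where $C_1$ is a large absolute constant. No constant $C$ below depends on $C_1$. Call $T$ *$r$-bad* if some relation with $|h|=1$ has $r$ blocks in $T$ of norm at least $\tau_r$. It suffices to show that

$$\mathbb P(T\text{ is }r\text{-bad})\le3\mu^3\qquad(1\le r\le k),\tag{15}$$

since then $\mathbb E\,\omega(T)\le\sum_r\tau_r+3k\mu^3=O(\delta_k^{2/5})$.

Suppose that (15) fails for some $r$. Write $\tau=\tau_r$ and $\delta=\delta_r$. Lemma 1 gives $\tau\le\mu$, so $r\ge\mu^{-3/5}$ is large. For each bad $T$, fix a witnessing relation $h^T$ and a witnessing $r$-set $J^T\subseteq T$.

**Step 1: fixing the held-out blocks.** Put $m=\lfloor r/100\rfloor$ and $M=\lceil1/\delta\rceil$, so that $Mk\le2\mu^{-3}$. Let $\tilde S_i$ be the space of $D\times md$ matrices with columns in $S_i$. We treat these matrices as vectors, with the Frobenius inner product. The spaces $\tilde S_i$ have coherence at most $\mu$ and dimension at most $md^2$, and we still write $\Pi_i$ for their projections.

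Draw a uniformly random set $\Gamma$ of size $(M-1)k$ disjoint from $T$. Apply Lemma 3 to the spaces $\tilde S_i$, conditionally on $\mathcal V=\mathcal U=T\cup\Gamma$. With probability at least $1-\mu^3$, it gives (7) with $\lambda\le C\Lambda$.

Given a bad $T$, the expected mass of $h^T$ on $\Gamma$ is at most $Mk/(n-k)\le\mu^9$. By Markov's inequality and averaging, we can fix $\Gamma$ so that at least a fraction $\mu^3$ of the $k$-sets $T$ disjoint from it have three properties:

- $T$ is bad;
- inequality (7) holds for $(T,\Gamma)$ in the spaces $\tilde S_i$;
- $\sum_{j\in\Gamma}\|h^T_j\|\le\mu^6$.

An $r$-set lies in at most a fraction $(2k/n)^r$ of the $k$-sets disjoint from $\Gamma$. These supports therefore yield at least $\mu^3(n/2k)^r\ge n^{0.9r}$ distinct sets $J^T$.

**Step 2: a common sketch.** For each such set $J$, choose one associated relation $h$ and sample it with list length $m$. Put $u=\tau/100$. If $C_1$ is large, then $mu^2/\mu^2\ge100\Lambda$. Also, $\mathbb E\|A_0b\|^2=1/m$ because $\Sigma h=0$. By (6), Markov's inequality and a union bound, some sample has no index in $\Gamma$ and satisfies

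$$\|A_0b\|\le2/\sqrt m,\qquad\big|\|A_ib\|-\|h_i\|\big|\le u\quad(i\in J\cup\Gamma).$$

Apply Lemma 2 with $(\beta_i,u_i)=(\mu,u)$ for $i\in J\cup\Gamma$, and with $(\beta_0,u_0)=(1,m^{-1/2})$. Then $\sum_{i\ne0}|\eta_i|\le m$ and $|\eta_0|\le2m\log(md)$.

Let $W=A_0\varrho^{1/2}$, padded with zero columns to size $D\times md$, and let $J'=J\setminus\{j_1,\dots,j_m\}$. Lemma 2 gives

$$\|W\|\le\frac5{\sqrt m},\qquad\|\Pi_iW\|\ge0.49\tau\ \ (i\in J'),\qquad\|\Pi_jW\|\le0.04\tau\ \ (j\in\Gamma).\tag{16}$$

The list and the integers $\eta$ determine $W$. Together with $J\setminus J'$, they take at most

$$n^m(2n+1)^m\big(4m\log(md)+1\big)2^m\le n^{4m}$$

values. Hence a single $W$ satisfies (16) for a family $\mathcal F$ of at least $n^{3r/4}$ sets $J'$, all of the same size.

**Step 3: a distribution with spread conditionals.** Let $\mathcal F_s$ be the family of $s$-subsets of members of $\mathcal F$. There is an $s>r/4$ with $|\mathcal F_s|\ge\sqrt n\,|\mathcal F_{s-1}|>0$. Otherwise, starting from level $\lfloor r/4\rfloor$, we would get $|\mathcal F|\le n^{5r/8}$.

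We prune $\mathcal F_s$ as in the thickness argument of Raz and McKenzie [18]. Whenever an $(s-1)$-set lies in at least one but fewer than $\sqrt n$ remaining members, delete those members. Fewer than $\sqrt n\,|\mathcal F_{s-1}|$ members are deleted, so some remain.

Let $(i_1,\dots,i_s)$ be a uniformly random remaining member, in uniformly random order. Given all the other indices, $i_s$ takes any value with probability at most $n^{-1/2}$. The same is therefore true given any subset of them.

By the chain rule, $\sum_{t\le s/2}I(i_{t+1};i_s\mid i_{\le t})\le\log n$. Fix $t\in[s/4,s/2]$ whose term is at most $C(\log n)/r$. Put $s'=s-t$ and

$$x_a=\frac{\Pi_{i_a}W}{\|\Pi_{i_a}W\|},\qquad\bar x=\frac1{s'}\sum_{a>t}x_a,\qquad g=\mathbb E[\bar x\mid i_{\le t}].$$

Each $x_a$ is a fixed function of $i_a$, so these vectors lie in a set $\Omega$ as in Section 5.3. Let $\ell$ be the largest power of two with $\mu^{6\ell}\ge n^{-1/2}$. Then $\ell\ge(\log n)/(24\Lambda)\ge2$. Lemma 5, applied conditionally on $i_{\le t}$, gives

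$$\mathbb E\|g\|^2\le\mathbb E\langle x_{s-1},x_s\rangle+C\delta/r.\tag{17}$$

This is the step in which the two factors of $\log n$ cancel.

We also need the estimate

$$\mathbb E\max_{j\in\Gamma}\|\Pi_j(\bar x-g)\|\le C\delta/r.\tag{18}$$

Let $\bar x'=t^{-1}\sum_{a\le t}x_a$. Since $g-\bar x'=\mathbb E[\bar x-\bar x'\mid i_{\le t}]$, the left side is at most $2\,\mathbb E\max_{j\in\Gamma}\|\Pi_j(\bar x-\bar x')\|$.

Given the unordered set of indices, $\Pi_j(\bar x-\bar x')$ has mean zero. Exchanging two indices changes it by at most $C\mu/r$, so its Doob martingale has increments of at most that size. Pinelis's inequality and $\log|\Gamma|\le C\Lambda$ prove (18).

**Step 4: the contradiction.** Let $g_0$ be the point nearest to $g$ in the convex set

$$\Big\{\sum_{j\in\Gamma}z_j:\ z_j\in\tilde S_j,\ \sum_j\|z_j\|\le4\Big\},$$

and put $v=g-g_0$. Optimality gives $\langle v,g_0\rangle=4\max_{j\in\Gamma}\|\Pi_jv\|$.

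Write $g_0=\sum_jz_j$ as above. Form the block vector $w$ with entries $x_a/s'$ at $i_a$ for $a>t$, and $-z_j$ at $j\in\Gamma$. Then $|w|\le5$ and $\Sigma w=v+(\bar x-g)$.

The indices $i_a$ lie in a support for which (7) holds. Since $k/r\le\delta^{-2}$, we have $Mk/s'\le C\delta^{-3}$. Dividing (7) by $s'$ therefore gives

$$\frac1{s'}\sum_{a>t}\Big\langle x_a,\bar x-\frac{x_a}{s'}-g_0\Big\rangle\le\frac1{s'}\sum_{a>t}f_w(i_a)\le\langle v,g_0\rangle+4\max_{j\in\Gamma}\|\Pi_j(\bar x-g)\|+\frac{C\delta^{4/5}}r.$$

The expectation of the left side is $(1-1/s')\mathbb E\langle x_{s-1},x_s\rangle-\mathbb E\langle g,g_0\rangle$. By (17), it is at least $\mathbb E\langle g,v\rangle-C\delta/r$. Using (18), we conclude that

$$\mathbb E\|v\|^2\le C\delta^{4/5}/r.$$

On the other hand, (16) gives $\langle W,g\rangle\ge0.49\tau$ and $\langle W,g_0\rangle\le0.16\tau$. Hence $\tau/4\le\langle W,v\rangle\le5\|v\|/\sqrt m$. It follows that $\tau\le C\delta^{2/5}/r$, which is false when $C_1$ is large. This proves (15). ∎

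*Proof of Theorem 1(b).* As in [7], we pass from the mean of $\omega$ to its tail through a Bernoulli support. If $c$ is small, Proposition 2 gives $\mathbb E\,\omega(T)\le1/(8\kappa)$.

Let $T'$ contain each index independently with probability $k/n$. The function $\omega$ is monotone and subadditive, so

$$\mathbb E\,\omega(T')\le\mathbb E\lceil|T'|/k\rceil\cdot\mathbb E\,\omega(T)\le1/(4\kappa).$$

Put $Z=\omega(T')/\mu$ and $Z_i=\omega(T'\setminus\{i\})/\mu$. Using a maximizing relation and Lemma 1, we get $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$. For such self-bounding functions of independent variables, [5, Theorem 6.12] gives

$$\mathbb P(Z\ge\mathbb EZ+u)\le\exp\Big(-\frac{u^2}{2\mathbb EZ+2u/3}\Big).$$

Taking $u=1/(4\kappa\mu)$ gives $\mathbb P(\omega(T')\ge1/(2\kappa))\le e^{-3/(32\kappa\mu)}$.

Since $k$ is a median of $|T'|$ and $\omega$ is monotone, the corresponding probability for $T$ is at most twice as large. Lemma 1 completes the proof. ∎

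### 5.5. Optimality

We prove Theorem 2 with two constructions. By Lemma 1, it suffices to show that $\omega(T)>1/2$ for at least $99\%$ of the supports.

**Small dimension, $d\le\mu^{-6}$.** We use a randomly signed version of DeVore's dictionary [10]. Choose a prime $p\in[2/\mu,6/\mu]$. For each polynomial $\gamma$ of degree at most two over $\mathbb F_p$, put

$$b_\gamma=p^{-1/2}\sum_{x\in\mathbb F_p}\xi_{\gamma,x}\,e_{(x,\gamma(x))}\in\mathbb R^{p^2},$$

where the $\xi_{\gamma,x}$ are independent uniform signs. On each vertical line $\{x\}\times\mathbb F_p$, add the orthonormal Hartley basis, whose entries have size at most $\sqrt{2/p}$. These $n=p^3+p^2$ vectors span lines of coherence at most $2/p\le\mu$.

Let $k=\lceil Ap^2/\log p\rceil$, where $A$ is a large absolute constant. Then $k=O(k^*)$, and $n\ge Mk$ for small $\mu$. For a random $T$, let $T_0$ be its set of polynomials, and let $t_z$ count those whose graph contains $z$. With probability $1-o(1)$, we have $|T_0|\ge k/2$ and $t_z\le2k/p$ for all $z$. Fix such a $T$.

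The vector $y=\sum_{\gamma\in T_0}b_\gamma$ has independent symmetric coordinates, with $\mathbb Ey_z^2\le2k/p^2$ and $\mathbb Ey_z^4\le12k^2/p^4$. Put $\theta^2=p(\log p)/(4k)$. For $\gamma\notin T_0$, define the Riesz products

$$c_\gamma=\theta^{-1}p^{-3/2}\prod_x\big(1+\theta\,\xi_{\gamma,x}\,y_{(x,\gamma(x))}\big).$$

Given $y$, the vectors $c_\gamma b_\gamma$ are independent. Each point lies on $p^2$ graphs, so their sum has conditional mean $((1-t_z/p^2)y_z)_z$. Also, $\mathbb Ec_\gamma^2\le\theta^{-2}p^{-3}e^{2\theta^2k/p}=\theta^{-2}p^{-5/2}$. Hence

$$\mathbb E\Big\|y-\sum_{\gamma\notin T_0}c_\gamma b_\gamma\Big\|^2\le\theta^{-2}\sqrt p+(2k/p^3)^2k=O(p^{3/2}).$$

Expanding this residual in the Hartley basis has expected $\ell_1$ cost $O(p^{7/4})=o(k)$.

Since $\frac12(|1+u|+|1-u|)\le1+u^4$, we also have

$$\mathbb E\sum_{\gamma\notin T_0}|c_\gamma|\le\theta^{-1}p^{3/2}e^{12\theta^4k^2/p^3}\le(2+o(1))k/\sqrt A.$$

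With probability at least $1-4/\sqrt A-o(1)$, the vector $y$ thus has a representation outside $T_0$ of cost below $k/2$. In that case $\omega(T)>1/2$. For large $A$, some fixed choice of signs makes this true for $99\%$ of the supports.

**Large dimension, $d>\mu^{-6}$.** Put

$$t=\Big\lfloor\min\Big\{\frac{\log_2d}{8M},\frac1\mu\Big\}\Big\rfloor,\qquad k=\Big\lceil\frac{12}{t\mu^2}\Big\rceil,\qquad n=Mk,\qquad k'=\lceil1/\mu\rceil+1.$$

For small $\mu$, we have $k\le C_Mk^*$, $n\le\sqrt d$ and $t,k'\le k/4$. Reserve $k'$ indices. Divide the others as evenly as possible into $\lceil k/(4t)\rceil$ groups, whose sizes then lie between $t$ and $4Mt$.

For each $t$-subset $J$ of a group, introduce a separate orthogonal summand. In it, take orthonormal vectors $z_i^J$ for $i\in J$. For the reserved indices $j$, take

$$b_j^J=\mu\sum_{i\in J}z_i^J+\sqrt{1-t\mu^2}\,v_j^J,$$

where the $v_j^J$ are the $k'$ unit vertices of a centered regular simplex orthogonal to the $z_i^J$.

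Let each subspace be spanned by the vectors bearing its index. Within a summand, distinct unit vectors have inner product at most $\mu$ in absolute value. Each subspace has at most one basis vector in each summand, so its coherence with any other is at most $\mu$. The dimensions are at most $n2^{4Mt}\le d$.

Given any support $T$ of size $k$, discard the reserved indices and fewer than $t$ indices from each group. This leaves $G\ge k/(4t)$ disjoint $t$-subsets $J$ of groups. Summing the identities

$$\sum_{i\in J}z_i^J-\frac1{k'\mu}\sum_jb_j^J=0$$

over these subsets gives a relation. It has mass $Gt$ on the unreserved indices of $T$, and mass $\sqrt G/\mu$ on the reserved indices. Since $Gt^2\mu^2\ge3$, the first mass is larger. Thus $\omega(T)>1/2$ for every $T$. ∎

## 6. Conclusions

We determined the order of block sparsity that subspace coherence guarantees on most supports. For bounded distortion, and as long as at most a small fraction of the blocks is active, it is $\max\{1/\mu,\,1/(\mu^2\log(2d/\mu))\}$. The guarantee covers all signals on these supports and does not weaken with the number of classes or the ambient dimension. We have not optimized the absolute constants, and we do not claim that the power of $\kappa$ in (5) is sharp.
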